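# Quantum Satis: The Sample Cost of Compositional Local Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional calibration builds a map for each cell of a vector quantizer from factors attached to its codewords. Barbera et al. show that, near a well-behaved optimum, these factors converge at a rate set by codeword frequency. We ask whether frequent codewords also make the local calibration error (LCE) small. We fix the codebook and a Gaussian kernel, let the number of slots $w$ grow, and assume that every input uses the codewords in nearly the same proportions $p$. Even if the compositional model is exactly correct, with bounded parameters, a small constant population LCE takes $e^{wS(p)+o(w)}$ samples in the worst case. The exponent $S(p)$ is an explicit optimal transport quantity, and it is positive for every codebook. Maximum likelihood attains it. With six or more codewords, the lower bound persists when the curvature of the loss at the true parameter is bounded below uniformly in $w$. For arbitrary labels, the exponent is the entropic self-transport cost $A(p)$. We prove that $S\le A/2$, and that $S/A\to1/4$ as the bandwidth grows.

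## 1 Introduction

A classifier used in high-stakes decisions should report reliable probabilities for each kind of input. *Local calibration* measures this by averaging prediction errors over a kernel neighborhood of each input [2, 3]. In high dimension, many such neighborhoods contain almost no calibration data.

Barbera et al. [1] respond with a compositional model. They cut the representation into $w$ slots and replace each slot by one of $C$ codewords. Each of the $C^w$ resulting cells gets a Dirichlet calibration map [4], assembled from factors attached to the codewords. If optimization ends near a well-behaved optimum, each factor converges at a rate governed by how often its codeword occurs. Their experiments report the LCE, which their theorems do not bound. One might hope that $\mathrm{poly}(w)$ samples give a small LCE, at least when the model is correct.

We show that this hope fails in the worst case, and we find the exact exponent. Consider medical images that are far from one another but somewhat closer to one prototype. The prototype can be too rare to appear in the data and still dominate every neighborhood. We call it a *hub*. An error at the hub barely changes the cross-entropy, but the LCE charges it to all its neighbors. Shared factors might be expected to fill in the hub's map. However, the model admits two well-conditioned parameter values that agree on every other cell that occurs.

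**Our Contributions.** For a fixed codebook and bandwidth, $w\to\infty$, and the population LCE:

- $(i)$ When the model is correct, with bounded parameters, and all inputs have codeword frequencies near $p$, the minimax sample size is $e^{wS(p)+o(w)}$ with $S(p)>0$. For $C\ge6$, the hard instances have uniformly positive curvature (Section 3.2).
- $(ii)$ For the same inputs and arbitrary labels, the exponent is $A(p)\ge2S(p)$. For wide kernels, a correct model reduces the sample size to about its fourth root (Sections 3.2 and 4).
- $(iii)$ For independent slots and the unbinned LCE, we find a third exact exponent. It is positive unless all codewords have the same kernel density (Section 4).

## 2 Background

**Preliminaries.** There are $K\ge2$ labels, with probability simplex $\Delta$, and $C\ge2$ distinct codewords $c_1,\dots,c_C\in\mathbb R^d$. A *cell* is a sequence $s\in[C]^w$, and $n_k(s)$ counts the occurrences of $k$ in it. A distribution $P=(\mu,\eta)$ consists of a law $\mu$ on cells and label laws $\eta(s)\in\Delta$. The *head* $h(s)\in\Delta$ is the softmax of an affine function of $(c_{s_1},\dots,c_{s_w})$.

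We use the main model of [1], with unit slot weights and a global prior $\pi$. Its parameter is $\theta=((a_k,b_k)_{k\le C},\pi)$, with $a_k,b_k\in\mathbb R^K$, and
$$
M_\theta(s)=\sum_k n_k(s)\,a_kb_k^\top,\qquad \alpha=\phi(M_\theta(s))+\mathbf I,\qquad f_\theta(s)_j\propto e^{\ell_j},
$$
$$
\ell_j=\log\pi_j-\log\operatorname{Beta}(\alpha_{1j},\dots,\alpha_{Kj})+\sum_i(\alpha_{ij}-1)\log h_i(s).
$$
Here $\phi(t)=\log(1+e^t)$ acts entrywise. The rescaling $(a_k,b_k)\mapsto(ta_k,b_k/t)$ leaves $f_\theta$ unchanged. We therefore take Hessians along directions with $\dot a_k\perp a_k$ and $\sum_j\dot\pi_j=0$.

**Calibration notions and metrics.** The Gaussian kernel of bandwidth $\gamma$ on quantized vectors is
$$
\kappa(x,z)=\prod_{i=1}^w\kappa_{x_iz_i},\qquad \kappa_{kl}=e^{-D_{kl}},\qquad D_{kl}=\frac{\|c_k-c_l\|^2}{2\gamma^2}.
$$
Partition $\Delta$ into $B\ge1$ Borel bins, each with nonempty interior. Given a predictor $f:[C]^w\to\Delta$, let $W(x,\cdot)$ be the probability vector proportional to $\kappa(x,z)\mu(z)$ on the cells $z$ for which $f(z)$ is in the bin of $f(x)$. Then
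$$
\mathrm{LCE}_P(f)=\sum_x\mu(x)\Big\|\sum_zW(x,z)\big(f(z)-\eta(z)\big)\Big\|_1 .
$$
This is the population form of the metric in [1, 3], without its factor $1/K$. We call the norm in the sum the *local error* at $x$.

**Distribution classes.** Fix a probability vector $p$ on $[C]$ with positive rational entries, and let $w\to\infty$ with $wp\in\mathbb Z^C$. A cell is *balanced* if $\|n(s)-wp\|_\infty\le w^{2/3}$. Let $\mathcal P_w$ contain all distributions supported on balanced cells. In every sample of size $N$ from such a distribution, codeword $k$ occurs $(1+o(1))Nwp_k$ times.

Let $\Theta_R$ be the set of parameters with $\|a_k\|_\infty,\|b_k\|_\infty\le R$ and $\pi_j\ge e^{-R}$. The model is *$R$-correct* if $\eta=f_\theta$ for some $\theta\in\Theta_R$ and all head scores are at least $e^{-R}$. Let $\mathcal M_w(R)\subset\mathcal P_w$ be the $R$-correct instances.

A *learner* receives the head and $N$ independent samples. It may randomize, and it may output any predictor. Constants and $o(\cdot)$ terms may depend on the codebook, $\gamma$, $p$, $K$, $R$ and the bins, but not on $N$ or $P$. Constants do not depend on $w$.

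## 3 Methodology

We first attach two exponents to a codebook and its frequencies. We then show that they give the sample cost of local calibration with and without a correct model.

### 3.1 *Metire:* Two Exponents of a Codebook

Let $\Pi(q,q)$ be the set of joint laws on $[C]^2$ with both marginals equal to $q$. The *entropic self-transport cost* [5] is
$$
A(q)=\min_{\xi\in\Pi(q,q)}\big\{\langle\xi,D\rangle+\mathrm{KL}(\xi\,\|\,q\otimes q)\big\}.
$$
Roughly, $e^{wA(q)}$ is the largest number of cells with frequencies $q$ that give each other negligible kernel weight.

For a joint law $\xi$ with first marginal $\xi_{k\cdot}$, put
$$
\bar A(\xi)=\sum_k\xi_{k\cdot}\,A\big(\xi(\cdot\mid k)\big),\qquad
S(p)=\max_{\xi\in\Pi(p,p)}\big\{\bar A(\xi)-\langle\xi,D\rangle\big\}.
$$
This is a weak transport problem in the sense of [6]. Here $\xi$ describes how a cell is positioned relative to a hub. About $e^{w\bar A(\xi)}$ mutually isolated cells fit in that position, and each gives the hub kernel weight $e^{-w\langle\xi,D\rangle}$. A hub of mass $e^{-wS(p)}$ can therefore compete with all of them at once.

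**Proposition 1.** *For every codebook, bandwidth and $p$, we have $0<S(p)\le A(p)/2$.*

*Proof.* See Appendix A.2.

### 3.2 *Disce:* The Cost of Learning Local Calibration Maps

Let $\hat\theta$ be a global minimizer over $\Theta_R$ of the empirical cross-entropy, which is the calibration objective of [1].

**Theorem 1 (Upper Bound for a Correct Model).** *For all $N\ge2$ and $P\in\mathcal M_w(R)$,*
$$
\mathbb E\,\mathrm{LCE}_P(f_{\hat\theta})\le e^{wS(p)/2+o(w)}\sqrt{\log N/N}.
$$

*Proof.* See Appendix A.3.

The same estimator has mean squared prediction error $O(\log(Nw)/N)$. The exponential factor comes only from kernel averaging. Our main result is that no learner can avoid it.

**Theorem 2 (Matching Lower Bound).** *There are constants $R,c,\lambda>0$ such that, for all large $w$, two distributions $P,P'\in\mathcal M_w(R)$ with the same head and the same $\mu$ have these properties.*

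*(a) Their label laws differ at exactly one cell of the support, whose mass is $\epsilon_w=e^{-wS(p)+o(w)}$.*

*(b) Every predictor $f$ has $\mathrm{LCE}_P(f)+\mathrm{LCE}_{P'}(f)\ge2c$.*

*(c) If $C\ge6$, then under each distribution the Hessian of the population cross-entropy at the true parameter is at least $\lambda\mathbf I$.*

*Consequently, every learner has expected LCE at least $c(1-N\epsilon_w)$ under $P$ or under $P'$.*

*Proof.* See Appendix A.4.

To measure what the model buys, we also need the cost without it.

**Theorem 3 (Arbitrary Labels).** *For $N\ge2$, some learner has expected LCE at most $e^{wA(p)/2+o(w)}/\sqrt N$ on all of $\mathcal P_w$. If $N\le e^{w(A(p)-\delta)}$ for a fixed $\delta>0$, the minimax expected LCE on $\mathcal P_w$ tends to $2(1-1/K)$. The constant uniform prediction already guarantees this value.*

*Proof.* See Appendix A.5.

The three theorems immediately give the following.

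**Corollary 1 (Sample Complexity).** *Fix a large enough $R$ and a small enough $\varepsilon>0$. The least $N$ for which some learner guarantees expected LCE at most $\varepsilon$ is*
$$
e^{wS(p)+o(w)}\ \text{ on }\mathcal M_w(R),\qquad\qquad e^{wA(p)+o(w)}\ \text{ on }\mathcal P_w .
$$

## 4 Analytical Evaluation

We address three questions:

- **Q1:** How much does parameter sharing save?
- **Q2:** Do the regularity assumptions of [1] exclude the hard instances?
- **Q3:** Does the exponential cost persist when the slots are independent?

**Q1: For wide kernels, sharing takes a fourth root.** Let $\bar D=p^\top Dp$ and $D_*=\max_{k,l}D_{kl}$.

**Proposition 2.** *(a) We have*
$$
\bar D-D_*^2/8\le A(p)\le\bar D,\qquad \bar D/4-D_*^2/8\le S(p)\le\bar D/4 .
$$
*Hence $S(p)/A(p)\to1/4$ as $\gamma\to\infty$, for every codebook and every $p$.*

*(b) If $p$ is uniform and $\kappa_{kl}=t$ for all $k\ne l$, then*
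$$
e^{A(p)}=\frac{C}{1+(C-1)t},\qquad e^{S(p)}=\frac{1+2(C-1)t/(1+\sqrt t)}{1+(C-1)t}.
$$

*Proof.* See Appendix A.6.

For $C=64$, part (b) gives the following values.

| $t$ | $A(p)$ | $S(p)$ | $S/A$ |
|---|---|---|---|
| 1/16 | 2.562 | 0.391 | 0.15 |
| 1/4 | 1.340 | 0.273 | 0.20 |
| 0.81 | 0.207 | 0.050 | 0.24 |

**Q2: The assumptions on the distribution do not exclude them.** Let $C\ge6$ and fix $w$. In Theorem 2 the sample space is finite, the loss is analytic, the model is correct, and the Hessian is positive definite. Assumptions (A1)–(A4) and (A6)–(A9) of [1] therefore hold in a small enough neighborhood of the true parameter.

What remains is (A5), which asks the optimizer to end in that neighborhood. No procedure can ensure this under both $P$ and $P'$ until it has seen the hub. So the local rates of [1] are not contradicted, but they cannot be extended to a global LCE guarantee with subexponentially many samples. This also applies to any other estimator or architecture, since Theorem 2 allows arbitrary predictors.

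**Q3: It persists for the unbinned LCE, unless all codewords have the same kernel density.** Define
$$
T_{kl}=\frac{\kappa_{kl}p_l}{(\kappa p)_k},\qquad p'=pT,\qquad J(p)=\mathrm{KL}(p'\,\|\,p).
$$

**Theorem 4 (Independent Slots).** *Let $B=1$ and $\mu=p^{\otimes w}$, and fix $\delta>0$.*

*(a) If $N\ge e^{w(J(p)+\delta)}$, the expected LCE of $f_{\hat\theta}$ tends to zero uniformly over $R$-correct instances.*

*(b) There are constants $R,c>0$ such that, if $1\le N\le e^{w(J(p)-\delta)}$, every learner has expected LCE at least $c-o(1)$ on some $R$-correct instance.*

*Moreover, $J(p)>0$ exactly when the vector $\kappa p$ is not constant.*

*Proof.* See Appendix A.7.

Here the neighbors of a typical cell have frequencies $p'$ instead of $p$. The metric thus evaluates the predictor on cells that are rarely sampled.

## 5 Related Work

**Local Calibration.** The closest work is [1], whose guarantees concern parameters near an optimum. Luo et al. [2] bound the samples needed to *evaluate* the local error of a fixed predictor, assuming a lower bound on the kernel mass of every neighborhood. The bound of [3] assumes that the predictor is already locally calibrated. We know of no earlier minimax result for *learning* a predictor with small LCE under a correct parametric model.

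**Multicalibration.** Optimal sample sizes for finite families of groups are given in [7, 8], and realizable labels are studied in [9]. Those metrics weight a group's error by its mass. The LCE divides by that mass, which is what lets a hub matter. The learner in Theorem 3 adapts kernel defensive forecasting and forecast hedging [10, 11]. Its derandomization follows the idea of Noarov and Roth [8], with a quadratic penalty in place of their confidence intervals.

**Local Averaging and Hubs.** Bounds on the total weight that one point receives from all neighborhoods go back to Stone [12] and, for kernels, to [13]. See [14] for averaging operators, and [15] for hubs in high-dimensional data. Our proofs find the exponential growth rate of this weight on balanced cells. The sum in Lemma 3(a) is a restriction of the order-zero diversity studied in [16].

**Transport and Coding.** Lemma 2 is a form of known facts about self-transport [5]. We use the method of types and expurgation [17], and a standard Hellinger argument for maximum likelihood [20]. Channel codes give exponential lower bounds for entropy estimation in [18]. Theorem 4 parallels the $e^{\mathrm{KL}}$ threshold for importance sampling [19].

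## 6 Conclusion

Frequent codewords, a correct model and uniform curvature do not make the worst-case cost of local calibration subexponential in the number of slots. They do lower the exponent, from $A(p)$ to $S(p)$, and maximum likelihood is optimal at this scale.

**Limitations and Future Work.** The results are worst-case and concern the population LCE on quantized vectors. A hub is also rare in a test set, so they do not contradict the experiments of [1]. The $o(w)$ terms can be large for large codebooks, and we do not address computation. Theorem 4 covers one bin only and makes no curvature claim. We leave open whether $S(p)\le A(p)/4$ at every bandwidth.

## Appendix A: Proofs

We write $\kappa$ for the kernel matrix on sequences of any length. It is positive semidefinite, with positive entries and unit diagonal. Let $\kappa_*=\min_{k,l}\kappa_{kl}$. For a predictor $f$, let $\mu_\beta$ be the restriction of $\mu$ to the cells that $f$ sends to bin $\beta$. Empty bins are omitted from sums.

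### A.1 Three Lemmas

**Lemma 1.** *For every nonzero measure $\nu\ge0$ and every $g=\kappa u$,*
$$
\sum_x\nu(x)\frac{g(x)^2}{(\kappa\nu)(x)}\le u^\top\kappa u .
$$

*Proof.* Let $\Sigma$ be the left side. Put $t=g/(\kappa\nu)$ and $y=\nu t$ pointwise, so that $\Sigma=y^\top\kappa u$. From $2t(x)t(x')\le t(x)^2+t(x')^2$ we get
$$
y^\top\kappa y\le\sum_x\nu(x)(\kappa\nu)(x)t(x)^2=\Sigma .
$$
Cauchy–Schwarz now gives $\Sigma^2\le\Sigma\cdot u^\top\kappa u$. ∎

**Lemma 2.** *For each law $q$ on $[C]$ there is $u\ge0$ such that $g=\kappa u$ satisfies $u_kg_k=q_k$ for all $k$. For any such $u$, we have $A(q)=-2\sum_kq_k\log g_k$. Moreover, with $\mathcal U=\{u'\ge0:u'^\top\kappa u'=1\}$,*
$$
A(q)=\min_{u'\in\mathcal U}\Big\{-2\sum_kq_k\log(\kappa u')_k\Big\},\qquad \kappa_*\le(\kappa u')_k\le1\ \text{ on }\mathcal U. \tag{1}
$$
*In particular, $A$ is concave, and $A$ and $\bar A$ are continuous.*

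*Proof.* Minimize $\frac12u^\top\kappa u-\sum_kq_k\log u_k$ over positive vectors on the support of $q$. The minimum is attained, and stationarity gives $u_kg_k=q_k$. Hence $u\in\mathcal U$, and $\xi^*_{kl}=u_k\kappa_{kl}u_l$ lies in $\Pi(q,q)$. For any $\xi\in\Pi(q,q)$,
$$
\langle\xi,D\rangle+\mathrm{KL}(\xi\,\|\,q\otimes q)=\mathrm{KL}(\xi\,\|\,\xi^*)-2\sum_kq_k\log g_k ,
$$
which gives the formula for $A(q)$.

For $u'\in\mathcal U$, Lemma 1 with $\nu=u$ gives $\sum_kq_k\big((\kappa u')_k/g_k\big)^2\le1$. Jensen's inequality then yields the minimum in (1). The bound $(\kappa u')_k\le1$ is Cauchy–Schwarz, and the lower bound follows from $\sum_ku'_k\ge1$. Thus $A$ and $\bar A$ are minima of linear functions with bounded coefficients. ∎

The *joint type* of $z,x\in[C]^m$ is the empirical law of the pairs $(z_i,x_i)$.

**Lemma 3.** *Fix $z\in[C]^m$ and a joint type $\xi$. Let $\mathcal T\neq\emptyset$ be the set of $x$ such that $(z,x)$ has type $\xi$.*

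*(a) Every nonzero measure $\nu\geq0$ satisfies $\sum_{x\in\mathcal T}\nu(x)/(\kappa\nu)(x)\le e^{m\bar A(\xi)}$.*

*(b) If $0<\tau<1$ and $1\le L\le\frac\tau4(m+1)^{-C^2}e^{m\bar A(\xi)}$, there are distinct $x^1,\dots,x^L\in\mathcal T$ with $\sum_{j'\ne j}\kappa(x^j,x^{j'})\le\tau$ for every $j$.*

*Proof.* Let $u^k,g^k$ be the vectors of Lemma 2 for $\xi(\cdot\mid k)$. Put
$$
U(x)=\prod_iu^{z_i}_{x_i},\qquad G(x)=(\kappa U)(x)=\prod_ig^{z_i}_{x_i}.
$$
Then $U^\top\kappa U=1$, and $G^2=e^{-m\bar A(\xi)}$ on $\mathcal T$. Lemma 1 gives (a).

On $\mathcal T$, the function $U$ is constant and $UG=e^{-mH}$, where $H$ is the entropy of the second coordinate of $\xi$ given the first. The standard count of conditional types [17, Ch. 2] is $|\mathcal T|\ge(m+1)^{-C^2}e^{mH}$. So for $x\in\mathcal T$,
$$
\frac1{|\mathcal T|}\sum_{x'\in\mathcal T}\kappa(x,x')\le\frac{G(x)}{|\mathcal T|\,U(x)}\le(m+1)^{C^2}e^{-m\bar A(\xi)}=:\bar\kappa .
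$$
Draw $2L$ independent uniform points of $\mathcal T$. For some draw, the off-diagonal kernel values sum to at most $4L^2\bar\kappa$. Keep the $L$ points with the smallest off-diagonal row sums. Each of these sums is at most $4L\bar\kappa\le\tau<1$, so the points are distinct. ∎

### A.2 Proof of Proposition 1

Taking $u'=e_k$ in (1) gives $A(q)\le2\sum_lq_lD_{kl}$. Hence $\langle\xi,D\rangle\ge\bar A(\xi)/2$. Concavity gives $\bar A(\xi)\le A(p)$ on $\Pi(p,p)$, so $S(p)\le A(p)/2$.

For positivity, let $\xi(\cdot\mid k)=(1-t)e_k+tp$, with first marginal $p$. Then $\xi\in\Pi(p,p)$ and $\langle\xi,D\rangle=t\,p^\top Dp$. The vectors $u,g$ of Lemma 2 for row $k$ satisfy $u_l\le tp_l/\kappa_*$ for $l\ne k$. So $u\to e_k$ and $g_l\to\kappa_{kl}$ as $t\to0$. Since $-\log g_l\ge0$,
$$
A(\xi(\cdot\mid k))\ge-2t\sum_lp_l\log g_l=2t\sum_lp_lD_{kl}-o(t).
$$
Therefore $S(p)\ge t\,p^\top Dp-o(t)$, which is positive for small $t$. ∎

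### A.3 Proof of Theorem 1

**Step 1: Prediction error.** We show that, for any $\mu$, any $R$-correct instance and $N\ge2$,
$$
\mathbb E\sum_s\mu(s)\|f_{\hat\theta}(s)-\eta(s)\|_1^2=O\big(\log(Nw)/N\big). \tag{2}
$$
With $\psi$ the digamma function,
$$
\frac{\partial\ell_j}{\partial M_{ij}}=\phi'(M_{ij})\Big(\log h_i-\psi(\alpha_{ij})+\psi\big(\textstyle\sum_{i'}\alpha_{i'j}\big)\Big). \tag{3}
$$
We have $|\psi(t)|\le|\log t|+1/t$, $\phi'\le\min(1,\phi)$ and $|M_{ij}|\le wR^2$. So (3) is $O(w)$, and each $\log f_\theta(s)_j$ is $O(w^2)$-Lipschitz on $\Theta_R$. A net $\mathcal N\subset\Theta_R$ with $\log|\mathcal N|=O(\log(Nw))$ therefore approximates all log-probabilities within $1/N$.

Let $H_\theta=\sum_s\mu(s)\big(1-\sum_j\sqrt{f_\theta(s)_j\eta(s)_j}\big)$. Let $Z_\theta$ be the likelihood ratio of $f_\theta$ to $\eta$ on the sample. Then $\mathbb E\sqrt{Z_\theta}=(1-H_\theta)^N\le e^{-NH_\theta}$. The net point $\tilde\theta$ approximating $\hat\theta$ has $Z_{\tilde\theta}\ge e^{-1}$, so
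$$
\mathbb E\,e^{NH_{\tilde\theta}}\le e^{1/2}\sum_{\theta\in\mathcal N}e^{NH_\theta}\,\mathbb E\sqrt{Z_\theta}\le e^{1/2}|\mathcal N| .
$$
Jensen's inequality gives $\mathbb EH_{\tilde\theta}=O(\log(Nw)/N)$. Finally, $\sum_s\mu(s)\|f_\theta(s)-\eta(s)\|_1^2\le8H_\theta$ and $\|f_{\hat\theta}(s)-f_{\tilde\theta}(s)\|_1\le2/N$. This proves (2).

**Step 2: Total weight of one cell.** Fix a predictor $f$ and a cell $z$ in the support, in bin $\beta$. Group the cells $x$ by the joint type $\xi$ of $(z,x)$. There are at most $(w+1)^{C^2}$ types, and $\kappa(x,z)=e^{-w\langle\xi,D\rangle}$ on each. By Lemma 3(a),
$$
\sum_x\frac{\mu(x)W(x,z)}{\mu(z)}=\sum_x\frac{\mu_\beta(x)\kappa(x,z)}{(\kappa\mu_\beta)(x)}\le(w+1)^{C^2}\max_\xi e^{w(\bar A(\xi)-\langle\xi,D\rangle)} .
$$
Both marginals of each $\xi$ that occurs are within $w^{-1/3}$ of $p$. By continuity and compactness, the right side is at most $e^{wS(p)+o(w)}$.

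**Step 3: Combining the bounds.** By Jensen's inequality and Step 2,
$$
\mathrm{LCE}_P(f)^2\le\sum_{x,z}\mu(x)W(x,z)\|f(z)-\eta(z)\|_1^2\le e^{wS(p)+o(w)}\sum_z\mu(z)\|f(z)-\eta(z)\|_1^2 .
$$
Take $f=f_{\hat\theta}$ and apply (2). ∎

### A.4 Proof of Theorem 2

**Proof strategy.** We build two parameters that agree whenever the codeword counts lie in one hyperplane. A short prefix lets us prescribe the counts and head scores of a cell. A long suffix places many isolated cells around a hub whose counts lie off the hyperplane. Steps 1 and 2 assume $C\ge6$, and Step 3 treats smaller codebooks.

**Step 1: Twin parameters.** The matrices
$$
r_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad r_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad r_3=\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad r_4=\begin{pmatrix}1&0\\1&0\end{pmatrix}
$$
have rank one and trace one, and they form a basis of $\mathbb R^{2\times2}$. The matrices $r_k-\mathbf I=-\operatorname{adj}(r_k)$ also have rank one and form a basis.

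Embed $2\times2$ matrices in $\mathbb R^{K\times K}$ by $\iota(r)=[e_1,\mathbf 1-e_1]\,r\,[e_1,e_2]^\top$. Let
$$
v=(1/p_1,\ 1/p_2,\ -1/p_3,\ -1/p_4,\ 0,\dots,0),\qquad M_k=v_k\,\iota(r_k)\quad(k\le4).
$$
Then $\langle v,p\rangle=0$, and $\sum_{k\le4}p_kM_k$ has rank two. Since $C-4\ge2$, we can choose nonzero rank-one matrices $M_5,\dots,M_C$ with $\sum_kp_kM_k=0$. Put
$$
M'_k=M_k-v_k\,\iota(\mathbf I).
$$
Each $M'_k$ has rank one, and $\sum_kp_kM'_k=0$. Factor $M_k$ and $M'_k$ as outer products and take uniform priors. This defines $\theta$ and $\theta'$, which do not depend on $w$.

A cell with counts $wp+\omega$ has *offset* $\omega$. Its matrices under the two parameters are
$$
M(\omega)=\sum_k\omega_kM_k,\qquad M'(\omega)=M(\omega)-\langle v,\omega\rangle\,\iota(\mathbf I).
$$
They agree on the rational subspace $V=\{\omega:\langle\mathbf 1,\omega\rangle=\langle v,\omega\rangle=0\}$. Note that $v^\perp=V\oplus\mathbb Rp$.

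The vector $\omega^0=p_1e_1-p_2e_2-(p_1-p_2)p$ lies in $V$, and $M(\omega^0)=\iota(r_1-r_2)$. In every row of this matrix, the first two entries differ. So for each $i$, the linear forms $M(\cdot)_{i1}$ and $M(\cdot)_{i2}$ are distinct on $V$.

**Step 2: Curvature.** A *probe* is a pair $(\omega,h)$ with $\omega\in V\cap\mathbb Z^C$ and $h$ in the interior of $\Delta$. A direction $\dot\theta$ changes $M_k$ by $\dot M_k=\dot a_kb_k^\top+a_k\dot b_k^\top$. At offset $\omega\in V$, it changes $M$ by
$$
\Lambda(\omega)=w\sum_kp_k\dot M_k+\sum_k\omega_k\dot M_k .
$$
For an arbitrary affine map $\Lambda:V\to\mathbb R^{K\times K}$ and any $\dot\pi$ with zero sum, formula (3) defines the change $\dot\ell_j(\omega,h)$ of the logits. It is linear in $(\Lambda,\dot\pi)$ and does not otherwise involve $w$.

*Claim.* If $\dot\ell_j(\omega,h)$ is independent of $j$ at every probe, then $\Lambda=0$ and $\dot\pi=0$.

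The functions $1,\log h_1,\dots,\log h_K$ are linearly independent on the interior of $\Delta$. So for each $i$ and each $\omega\in V\cap\mathbb Z^C$,
$$
\phi'(M(\omega)_{ij})\,\Lambda(\omega)_{ij}\quad\text{is independent of }j. \tag{4}
$$
Fix $i$, and take such an $\omega$ with $M(\omega)_{i1}\ne M(\omega)_{i2}$. After possibly negating $\omega$, we can order $\{j,j'\}=\{1,2\}$ so that $M(\omega)_{ij'}<\min\{0,M(\omega)_{ij}\}$. Then $\phi'(tM(\omega)_{ij'})/\phi'(tM(\omega)_{ij})$ decays exponentially as $t\to\infty$.

By (4), the affine function $t\mapsto\Lambda(t\omega)_{ij}$ tends to zero along the integers, so it vanishes. By (4) again, all of row $i$ of $\Lambda$ vanishes at $0$ and at $\omega$. These vectors $\omega$ span $V$, so $\Lambda=0$. Then $\dot\ell_j=\dot\pi_j/\pi_j$, which forces $\dot\pi=0$. This proves the claim.

The pairs $(\Lambda,\dot\pi)$ form a finite-dimensional space, so finitely many probes suffice in the claim. Fix such a set. It serves for both twins, because $M=M'$ on $V$. The sum of $\operatorname{Var}_{j\sim f_\theta}(\dot\ell_j)$ over these probes is a positive definite form in $(\Lambda,\dot\pi)$. Since $w\ge1$, there is a constant $c_1>0$ with
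$$
\sum_{\text{probes}}\operatorname{Var}_{j\sim f_\theta}(\dot\ell_j)\ge c_1\Big(\Big\|\sum_kp_k\dot M_k\Big\|^2+\big\|\dot M|_V\big\|^2+\|\dot\pi\|^2\Big). \tag{5}
$$
Here $\dot M|_V$ is the map $\omega\mapsto\sum_k\omega_k\dot M_k$ on $V$, with its Hilbert–Schmidt norm.

The right side does not depend on $w$. We show that it is positive definite in $\dot\theta$. If it vanishes, then $\dot\pi=0$ and $\sum_k\omega_k\dot M_k=0$ on $v^\perp$. Hence $\dot M_k=v_kZ$ for one matrix $Z$. For $k\le4$, this gives $y^\top Zy'=0$ whenever $y\perp a_k$ and $y'\perp b_k$.

Change bases on both sides so that $\iota$ is the inclusion of the top-left $2\times2$ block, and split $Z$ into the corresponding blocks. Write $r_k=\tilde a_k\tilde b_k^\top$, and let $\perp$ denote rotation by $90^\circ$. The conditions become
$$
Z_{22}=0,\qquad(\tilde a_k^\perp)^\top Z_{12}=0,\qquad Z_{21}\tilde b_k^\perp=0,\qquad(\tilde a_k^\perp)^\top Z_{11}\tilde b_k^\perp=0 .
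$$
The four matrices $\tilde a_k^\perp(\tilde b_k^\perp)^\top$ form a basis, because the $r_k$ do. Therefore $Z=0$, and every $\dot M_k=0$. As $a_k,b_k\ne0$ and $\dot a_k\perp a_k$, we get $\dot\theta=0$.

So (5) is at least $c_2\|\dot\theta\|^2$ for a constant $c_2>0$. The same argument applies at $\theta'$, with $r_k-\mathbf I$ in place of $r_k$.

**Step 3: Prefixes and the head.** If $C\le5$, we instead take $M_k=0$ and $M'_k=(\mathbf 1\{k=1\}-p_1)e_1e_1^\top$, with uniform priors and no probes. Again $\sum_kp_kM_k=\sum_kp_kM'_k=0$.

Choose $\rho\in(0,1]$ and a point $\zeta_\beta$ with positive entries in each bin $\beta$, so that the bin contains all points of $\Delta$ at $\ell_1$-distance less than $\rho$ from $\zeta_\beta$. We list $t_0$ *tags*, each consisting of an offset and a score vector.

- Each probe is a tag.
- Each bin has the tag $(0,\zeta_\beta)$. At offset $0$ both matrices vanish, so both models output the head score $\zeta_\beta$.
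- The *hub tag* has offset $t(e_1-p)$, where $t$ is a common denominator of $p$.

At the hub offset, the first rows of $M$ and $M'$ begin with $(t/p_1,0)$ and $(0,0)$ if $C\ge6$. If $C\le5$, they begin with $(0,0)$ and $(t(1-p_1),0)$. In both cases, the coefficient of $\log h_1$ in $\ell_1-\ell_2$ differs between the twins. We can therefore give the hub tag a positive score vector at which their outputs differ, by $\rho'>0$ in $\ell_1$ norm.

Fix $m_0$ such that $m_0p$ is an integer vector and $m_0p_k+\omega_k\ge t_0$ for all $k$ and all tag offsets $\omega$. The $i$-th tag $(\omega^i,h^i)$ gets a prefix of length $m_0$. Among its first $t_0$ slots, slot $i$ holds codeword 2 and the others hold codeword 1. The remaining slots are filled so that the prefix has counts $m_0p+\omega^i$.

Let $\chi$ be affine on $\mathbb R^d$, with $\chi(c_1)=0$ and $\chi(c_2)=1$. The head
$$
h(s)=\operatorname{softmax}\Big(\sum_{i\le t_0}\chi(c_{s_i})\log h^i\Big)
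$$
outputs $h^i$ on cells with the $i$-th prefix. Its logits are bounded independently of $w$. Choose $R$ so that all its scores are at least $e^{-R}$ and both twins are interior to $\Theta_R$.

**Step 4: Suffixes and masses.** Let $m=w-m_0$, and let $\xi^*$ attain $S(p)$. Round $m\xi^*$ down, and complete it to a nonnegative integer matrix with row and column sums $mp$. This gives types $\xi\in\Pi(p,p)$ converging to $\xi^*$.

Fix $z'\in[C]^m$ with counts $mp$. Apply Lemma 3(b) to $z'$ with $\tau=\rho/4$, taking for $L$ the largest allowed multiple of $t_0-1$. Since $\bar A(\xi^*)\ge S(p)>0$, we have $L=e^{w\bar A(\xi^*)+o(w)}$.

Distribute the non-hub prefixes equally among the $L$ suffixes, and call the resulting cells *anchors*. The hub $z$ is the hub prefix followed by $z'$. Each of these cells has the offset of its tag, so it is balanced for large $w$.

Prefixes can only decrease kernel values. So the kernel weights from an anchor to all other anchors sum to at most $\tau$. Every anchor $x$ also satisfies
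$$
\kappa(x,z)\ge\kappa_0:=\kappa_*^{m_0}e^{-m\langle\xi,D\rangle}.
$$
Give the hub mass $\epsilon_w=1/(L\kappa_0)=e^{-wS(p)+o(w)}$, and give each anchor mass $(1-\epsilon_w)/L$. For large $w$ we have $\epsilon_w\le1/2$, so each non-hub tag has mass at least $1/(2t_0)$.

Let $P$ and $P'$ draw labels from $f_\theta$ and $f_{\theta'}$. Part (a) holds by construction. At the true parameter, the Hessian is the Fisher form $\sum_s\mu(s)\operatorname{Var}_{j\sim\eta(s)}(\dot\ell_j(s))$. Step 2 thus gives (c), with $\lambda=c_2/(2t_0)$.

**Step 5: No predictor serves both twins.** Fix $f$. The weights $W$ are the same under $P$ and $P'$. Let $\beta$ be the bin of $f(z)$, and let $x$ be any anchor with tag $(0,\zeta_\beta)$.

Suppose that $f(x)$ is in bin $\beta$. The hub has weight $\kappa(x,z)\epsilon_w\ge\mu(x)$, while all anchors together have weight at most $(1+\tau)\mu(x)$. So $W(x,z)\ge1/3$. The two averaged residuals at $x$ differ by $W(x,z)\big(f_\theta(z)-f_{\theta'}(z)\big)$. The two local errors therefore sum to at least $\rho'/3$.

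Suppose instead that $f(x)$ is in another bin. Then $\|f(x)-\eta(x)\|_1\ge\rho$. The hub is excluded from the neighborhood, so $W(x,x)\ge1/(1+\tau)$. Every residual has norm at most 2. The local error is thus at least $(\rho-2\tau)/(1+\tau)\ge\rho/3$.

Summing over these anchors proves (b), with $c=\min(\rho,\rho')/(12t_0)$.

Finally, the sample misses the hub with probability at least $1-N\epsilon_w$. On that event, it has the same law under $P$ and $P'$. By (b), the two expected errors of any learner sum to at least $2c(1-N\epsilon_w)$. ∎

### A.5 Proof of Theorem 3

**Step 1: Lower bound.** Apply Lemma 3(b) with $m=w$, a constant sequence $z$, second marginal $p$ and $\tau=1/w$. This gives $L=e^{wA(p)-o(w)}$ cells. Let $\mu$ be uniform on them, and give each a fixed label, chosen uniformly and independently.

At a cell $x$ absent from the sample, the expected value of $\|f(x)-\eta(x)\|_1$ is $2(1-1/K)$. Since $W(x,x)\ge1-\tau$, the local error is at least $\|f(x)-\eta(x)\|_1-4\tau$. The average risk is therefore at least
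$$
2(1-1/K)(1-N/L)-4/w .
$$
The uniform prediction has every residual norm at most $2(1-1/K)$, which gives the matching upper bound on the limit.

**Step 2: Reduction to a kernel norm.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, in which $\|\kappa u\|^2=u^\top\kappa u$. For $q,y\in\Delta$, define
$$
\Phi(x,q,y)=(q-y)\otimes\kappa(x,\cdot)\otimes e_{\operatorname{bin}(q)}\in\mathbb R^K\otimes\mathcal H\otimes\mathbb R^B .
$$
Then $\|\Phi\|^2=\|q-y\|_2^2\le2$. Let $G(f)=\sum_x\mu(x)\Phi(x,f(x),\eta(x))$, with components $G_{j\beta}\in\mathcal H$. By Cauchy–Schwarz and Lemma 1,
$$
\mathrm{LCE}_P(f)=\sum_{j,\beta,x}\mu_\beta(x)\frac{|G_{j\beta}(x)|}{(\kappa\mu_\beta)(x)}\le\|G(f)\|\Big(K\sum_{\beta,x}\frac{\mu_\beta(x)}{(\kappa\mu_\beta)(x)}\Big)^{1/2}.
$$
Group the cells by their counts, and use Lemma 3(a) with constant $z$. The last factor is then at most $e^{wA(p)/2+o(w)}$. It remains to achieve $\mathbb E\|G(f)\|^2=O(1/N)$.

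**Step 3: The learner.** Let $n=\lfloor N/2\rfloor$. From the first $n$ samples, record the number $\nu(x)$ of occurrences of each cell and its mean one-hot label $\hat\eta(x)$. Take $\hat\eta(x)$ uniform if $\nu(x)=0$. Then $\mathbb E[\nu(x)\|\hat\eta(x)-\eta(x)\|_2^2]\le1$.

Process the next $n$ samples $(x_t,y_t)$ in order, starting from $G_0=0$. Before round $t$, choose for every cell $x$ a finitely supported law $Q_{t,x}$ on $\Delta$ such that, for all $y\in\Delta$,
$$
\mathbb E_{q\sim Q_{t,x}}\big[\langle G_{t-1},\Phi(x,q,y)\rangle+\nu(x)\langle q-y,\,q-\hat\eta(x)\rangle\big]\le1. \tag{6}
$$
Such a law exists. The bracket equals $\langle q-y,F(q)\rangle$ for a bounded function $F$. On a fine enough finite net, the point $q$ nearest to any given $y$ makes it at most 1. The minimax theorem then gives (6).

Set $G_t=G_{t-1}+\mathbb E_{q\sim Q_{t,x_t}}\Phi(x_t,q,y_t)$. At the end, draw $f(x)$ once from $\bar Q_x=\frac1n\sum_tQ_{t,x}$, independently for each cell.

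**Step 4: Its error.** Use (6) with $y=\eta(x)$, together with
$$
2\langle q-\eta,\,q-\hat\eta\rangle\ge\|q-\eta\|_2^2-\|\hat\eta-\eta\|_2^2 .
$$
Expanding $\|G_t\|^2$ and summing over $t$ gives
$$
\mathbb E\|G_n\|^2+n\,\mathbb E\sum_x\mu(x)\nu(x)e(x)\le5n,\qquad e(x):=\mathbb E_{q\sim\bar Q_x}\|q-\eta(x)\|_2^2\le2 .
$$
Let $\bar G$ be the mean of $G(f)$ over the final draws. Then $G_n-n\bar G$ is a sum of $n$ martingale differences, each with second moment at most 2. Hence $\mathbb E\|\bar G\|^2\le14/n$.

The final draws add variance at most $\sum_x\mu(x)^2e(x)$. Chebyshev's inequality gives $\mathbb P\big(\nu(x)<n\mu(x)/2\big)\le4/(n\mu(x))$. Splitting on this event,
$$
n\,\mathbb E\sum_x\mu(x)^2e(x)\le2\,\mathbb E\sum_x\mu(x)\nu(x)e(x)+8\le18 .
$$
Thus $\mathbb E\|G(f)\|^2\le32/n$. ∎

### A.6 Proof of Proposition 2

(a) The independent coupling gives $A(q)\le q^\top Dq$. The Gibbs variational inequality and Hoeffding's lemma give
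$$
A(q)\ge-\log(q^\top\kappa q)\ge q^\top Dq-D_*^2/8 .
$$
It therefore suffices to show that replacing $A(q)$ by $q^\top Dq$ in the definition of $S(p)$ gives $\bar D/4$.

Scale and translate the codewords so that $D_{kl}=\|c_k-c_l\|^2$ and their mean under $p$ is zero. Let $(Z,X)$ be the codewords drawn from $\xi$, and let $Y=\mathbb E[X\mid Z]$. Then $\mathbb E\|Z\|^2=\mathbb E\|X\|^2=\bar D/2$, and the modified objective is
$$
2\,\mathbb E\|X-Y\|^2-\mathbb E\|X-Z\|^2=\frac{\bar D}2-\mathbb E\|Y\|^2-\mathbb E\|Y-Z\|^2=\frac{\bar D}4-2\,\mathbb E\|Y-Z/2\|^2 .
$$
The coupling $\xi(\cdot\mid k)=(e_k+p)/2$ makes the last term zero. For the limit, note that $\bar D$ has order $\gamma^{-2}$ and $D_*^2$ has order $\gamma^{-4}$.

(b) In Lemma 2, a constant $u$ gives $g_k^2=(1+(C-1)t)/C$, which is the formula for $A(p)$.

Now fix $k$ and put $y_l=\sqrt{\kappa_{kl}}$. We have
$$
\kappa^{-1}y=\frac1{1-t}\Big(y-\frac{t\,(1+(C-1)\sqrt t)}{1+(C-1)t}\,\mathbf 1\Big),
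$$
and all entries of this vector are positive. The number $\Gamma=y^\top\kappa^{-1}y$ equals the claimed value of $e^{S(p)}$.

With $u=\kappa^{-1}y/\sqrt\Gamma\in\mathcal U$, formula (1) gives $A(q)-\sum_lq_lD_{kl}\le\log\Gamma$ for all $q$. By Lemma 2, equality holds at $q_l=u_l(\kappa u)_l$. By symmetry, these $C$ maximizers average to the uniform law. They are thus the rows of a coupling in $\Pi(p,p)$. ∎

### A.7 Proof of Theorem 4

With one bin, $W(x,z)=\prod_iT_{x_iz_i}$. So $\sum_x\mu(x)W(x,\cdot)=\mu':=(p')^{\otimes w}$. Write $J=J(p)$ and
$$
\Lambda(s)=\log\frac{\mu'(s)}{\mu(s)}=\sum_kn_k(s)\log\frac{p'_k}{p_k}.
$$
Under $\mu'$, the ratio $\Lambda/w$ tends to $J$ in probability.

(a) We have $\mathrm{LCE}_P(f)\le\sum_z\mu'(z)\|f(z)-\eta(z)\|_1$. Cells with $\Lambda>w(J+\delta/2)$ contribute $o(1)$. By Cauchy–Schwarz, the other cells contribute at most
$$
\Big(e^{w(J+\delta/2)}\sum_z\mu(z)\|f(z)-\eta(z)\|_1^2\Big)^{1/2}.
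$$
For $f=f_{\hat\theta}$, its expectation tends to zero by (2).

(b) The range of $N$ forces $\delta\le J$. Put $J'=J-\delta/2>0$. Take a uniform head, a uniform prior, and $b_k=e_1$. Define $\theta$ by $a_k=(\log(p'_k/p_k)-J')e_1$, and $\theta'$ by $a_k=-J'e_1$. Both lie in $\Theta_R$ for an $R$ independent of $\delta$. Their matrices are $m\,e_1e_1^\top$ and $m'e_1e_1^\top$, where $m=\Lambda-wJ'$ and $m'=-wJ'$.

Class 1 has probability $\Psi(\phi(m))$ or $\Psi(\phi(m'))$, for a fixed smooth function $\Psi:[0,\infty)\to(0,1)$. The other classes share the remainder equally. As $t\to\infty$, the factor $K^{-t}$ in $e^{\ell_1}$ dominates the polynomial growth of $1/\operatorname{Beta}$, so $\Psi(t)\to0$. Smoothness and boundedness also give $|\Psi(t)-\Psi(0)|=O(t)$.

Since $\phi(m)\le e^m$ and $\mathbb E_\mu e^m=e^{m'}=e^{-wJ'}$, the two distributions are $O(e^{-wJ'})$ apart in total variation. The laws of their $N$-samples are therefore $o(1)$ apart.

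Under $\mu'$, however, $m\to+\infty$ in probability, while $m'\to-\infty$. So every predictor satisfies
$$
\mathrm{LCE}_P(f)+\mathrm{LCE}_{P'}(f)\ge\Big|\sum_z\mu'(z)\big(f_{\theta'}(z)_1-f_\theta(z)_1\big)\Big|=\Psi(0)-o(1).
$$
This proves (b), with $c=\Psi(0)/2$.

Finally, the chain $T$ has positive entries and is reversible with respect to the weights $p_k(\kappa p)_k$. Its stationary law is unique, so $pT=p$ exactly when $\kappa p$ is constant. ∎
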